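# Optimal charging of an Ising spin pair quantum battery using pulse rearrangements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the global optimality of the charging protocols proposed by Evangelakos, Paspalakis and Stefanatos for two spins-1/2 with Ising coupling $J>0$. The battery starts in its spin-down ground state and is driven by a resonant transverse field of fixed phase, with amplitude in $[0,\Omega_0]$ or $[-\Omega_0,\Omega_0]$, where $\Omega_0>\sqrt3J$. Up to a threshold duration, one bang pulse maximizes the stored energy. Beyond the threshold and up to full charging, a bang-Off-bang sequence does. Its Off pulse can have zero length at intermediate durations, and has positive length at full charging. We recover the transcendental equations for the pulse durations, valid when the Off pulse is present, and for the minimum charging time. The proof uses a differential inequality, the first-order optimality condition, and rearrangements of pulses that preserve the propagator. We also show by example that the equation previously proposed for the threshold does not always give its value.

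## I. Introduction

A quantum battery stores energy in the excited states of a quantum system [1, 2]. When the charging field is bounded, finding the largest energy that can be stored in a given time is an optimal control problem. For a single qubit it was studied in Ref. [3].

Evangelakos, Paspalakis and Stefanatos [4] posed this problem for an Ising spin pair and reduced it to an effective qubit whose global phase matters. They identified the optimal protocols as a single bang pulse at short durations and a bang-singular-bang sequence at longer ones. They excluded other controls by counting parameters and by numerical optimization, and stated that this is not a strict proof. We know of no complete proof in the literature. The theory of Ref. [5] requires unbounded pulses, while the synthesis on the Bloch sphere [6] does not track the global phase, an obstacle also noted in Ref. [7]. The closest rigorous results concern shortest spherical curves of bounded curvature [8, 9], which obey the same equation projected to SO(3). For $\Omega_0\ge\sqrt3J$, Darbha *et al.* [9] proved that these curves have at most three arcs. Their problem has free duration and a fixed endpoint, and does not see the sign of the propagator.

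Here we prove optimality among all measurable controls, for both control domains and the whole parameter range of Ref. [4]. We replace the stored energy by the trace of one SU(2) matrix, whose rotation axis supplies the switching function. Unwanted controls are removed by rearranging their pulses, with the propagator fixed, until the first-order condition fails. A single identity between Euler rotations then gives the signs and durations of the remaining pulses, in place of the twelve coefficient formulas used in Ref. [4]. No second variation or numerical optimization is needed.

The qubit reduction, the protocols and their timing equations are due to Ref. [4]. The division of extremals into bang and singular arcs is standard [6, 10]. Reversing a segment of a control to contradict the maximum principle is an idea used by Patsko, Pyatko and Fedotov [11] for planar curves. We apply it to the three-arc segment that Ref. [9] treats by a second-order expansion.

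Section II formulates the problem and states the result. Section III treats short durations and bang-bang controls, Sec. IV treats singular controls, and Sec. V treats full charging. Section VI gives two examples that explain the qualifications in the statement, and Sec. VII concludes.

## II. Charging the spin pair as a farthest-point problem

The battery Hamiltonian, and the driven Hamiltonian in the frame rotating with the Zeeman term, are

$$
H_0=\frac{\Omega_z}{4}(\sigma_{1z}+\sigma_{2z})+\frac J2\sigma_{1z}\sigma_{2z},\qquad
H=\frac J2\sigma_{1z}\sigma_{2z}+\frac{\Omega(t)}4(\sigma_{1x}+\sigma_{2x}). \tag{1}
$$

The change of frame commutes with $H_0$. We assume $0<\chi=J/\Omega_z\le1/2$ and use units with $\hbar=J=1$. The initial state is the spin-down state $|00\rangle$. The control is measurable and obeys

$$
0\le\Omega(t)\le\Omega_0\quad\text{(case I)}\qquad\text{or}\qquad|\Omega(t)|\le\Omega_0\quad\text{(case II)}, \tag{2}
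$$

with $\Omega_0>\sqrt3$. We set $\omega=\sqrt{1+\Omega_0^2}>2$, $n_x=\Omega_0/\omega$ and $n_z=1/\omega$.

The state $(|00\rangle-|11\rangle)/\sqrt2$ is an eigenvector of $H$ with eigenvalue $1/2$. On the span of $(|00\rangle+|11\rangle)/\sqrt2$ and $(|01\rangle+|10\rangle)/\sqrt2$, the Hamiltonian acts as $(\Omega\sigma_x+\sigma_z)/2$. We write the propagator of this qubit as a unit quaternion $q=q_0+q_x\mathbf i+q_y\mathbf j+q_z\mathbf k$, where $(\mathbf i,\mathbf j,\mathbf k)=-i(\sigma_x,\sigma_y,\sigma_z)$. Then

$$
\dot q=\tfrac12(\Omega\,\mathbf i+\mathbf k)\,q,\qquad q(0)=1. \tag{3}
$$

We use the rotations $X(\theta)=e^{\theta\mathbf i/2}$ and $Z(\theta)=e^{\theta\mathbf k/2}$. The scalar part $\operatorname{Sc}q=q_0$ is half the trace, so it is invariant under cyclic permutations of factors.

At the final time $T$, put

$$
a=e^{iT/2}(q_0-iq_z),\qquad p=\frac1{2\chi}\ge1. \tag{4}
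$$

The spin-down, intermediate and spin-up populations are $|1+a|^2/4$, $(1-|a|^2)/2$ and $|1-a|^2/4$. The stored energy is therefore

$$
\frac{\Delta E}{\Omega_z}=\frac12+\frac\chi2\left(|a-p|^2-1-p^2\right). \tag{5}
$$

We must find the reachable point $a$ of the unit disk that is farthest from $p$. Call its distance $D(T)$. The maximum exists by Filippov's theorem: a smooth control-affine system on a compact manifold, with a compact convex control set, has a compact reachable set at each time [10].

We repeatedly use three facts.

* Conjugating $q$ by $\mathbf k$ reverses the sign of the control and leaves $a$ unchanged.
* Adding an Off pulse ($\Omega=0$) at either end leaves $a$ unchanged. Thus $D(T)$ is nondecreasing. It is continuous because the speed in Eq. (3) is bounded.
* A bang pulse $\pm\Omega_0$ of duration $\tau$ has propagator
$$
\cos\frac{\omega\tau}2+(\pm n_x\mathbf i+n_z\mathbf k)\sin\frac{\omega\tau}2. \tag{6}
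$$
We call a bang of duration $2\pi/\omega$ a *loop*. Its propagator is $-1$, so moving a loop or reversing its sign does not change $q(T)$.

One loop together with any Off pulses gives the *plateau* values

$$
a_0=-e^{i\pi/\omega},\qquad D_0^2=|a_0-p|^2=1+p^2+2p\cos\frac\pi\omega. \tag{7}
$$

Let $T_{\rm th}$ be the largest duration with $D(T)=D_0$. Let $T_*$ be the least duration that allows full charging, $a=-1$. The constant control $\sqrt3$ shows that $T_*\le2\pi$.

The sequences of Ref. [4], written as (amplitude, duration), are

$$
\begin{aligned}
\text{I:}&\quad(\Omega_0,\ \tau+2\pi/\omega),\ (0,\ \tau_2),\ (\Omega_0,\ \tau),\\
\text{II:}&\quad(\Omega_0,\ \tau),\ (0,\ \tau_2),\ (-\Omega_0,\ \tau),
\end{aligned} \tag{8}
$$

with $\tau,\tau_2\ge0$. For fixed $T$, each is a family with one parameter.

**Theorem.** *Let $\Omega_0>\sqrt3$ and $0<\chi\le1/2$. In each of the cases I and II, we have $\pi\le T_{\rm th}<T_*<2\pi$, and the following hold.*

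*(a) The constant pulse $\Omega_0$ is optimal for $T\le2\pi/\omega$. A loop followed by an Off pulse is optimal for $2\pi/\omega\le T\le T_{\rm th}$.*

*(b) For $T_{\rm th}<T\le T_*$, the maximum energy is attained by the corresponding sequence (8). If $\tau_2>0$, its total bang duration $\tau_s=T-\tau_2$ satisfies*

$$
\frac{\sin(T/2)-2\chi q_z}{\cos(T/2)-2\chi q_0}=
\begin{cases}n_z^{-1}\tan(\omega\tau_s/4)&\text{(I)},\\ n_z\tan(\omega\tau_s/4)&\text{(II)}.\end{cases} \tag{9}
$$

*(c) The time $T_*$ is the unique root in $(\pi+\pi/\omega,\ \pi+2\pi/\omega)$ of*

$$
n_z\tan\frac T2=\tan\frac{\omega(T-\pi)}2\quad\text{(I)},\qquad
\tan\frac T2=n_z\tan\frac{\omega(T-\pi)}2\quad\text{(II)}. \tag{10}
$$

*At full charging, $\tau_2=2\pi-T_*>0$. Both $T_*$ and $T_{\rm th}$ are strictly smaller in case II than in case I.*

Equations (9) and (10) are Eqs. (60), (62) and (65) of Ref. [4]. The values of $q_0,q_z$ in Eq. (9) follow from Eqs. (4) and (27).

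## III. Derivation of the optimal protocols

### A. Short durations

The bounds in this subsection hold for all $|\Omega|\le\Omega_0$, and so cover both cases.

The speed of $q$ on the unit sphere is at most $\omega/2$. Also, $\rho^2=q_y^2+q_z^2$ has derivative $q_xq_y+q_0q_z\le\rho\sqrt{1-\rho^2}$, so $\arcsin\rho$ grows at rate at most $1/2$. Hence

$$
q_0\ge\cos\frac{\omega T}2,\qquad q_z\le\sin\frac T2\qquad(T\le2\pi/\omega). \tag{11}
$$

The main estimate is

$$
q_z(T)\ge
\begin{cases}
n_z\sin(\omega T/2),&0\le T\le2\pi/\omega,\\
-\sin(T/2-\pi/\omega),&2\pi/\omega\le T\le\pi+2\pi/\omega.
\end{cases} \tag{12}
$$

To prove it, let $g(T)$ be the minimum of $q_z(T)$, a Lipschitz function of $T$. Cut a minimizing control at time $s$, so that $q=BA$, and move the first part to the end with its sign reversed. The new propagator $\mathbf kA\mathbf k^{-1}B$ has the same $q_z$, because $q_z=\operatorname{Sc}(\mathbf k^{-1}q)$.

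As $s$ runs from $0$ to $T$, the new propagator runs from $q$ to $\mathbf kq\mathbf k^{-1}$, so its $\mathbf j$ component passes through zero. We may therefore choose a minimizer with $q_y(T)=0$. Since $\dot q_z=(\Omega q_y+q_0)/2$,

$$
g(T-\epsilon)\le q_z(T-\epsilon)=g(T)-\tfrac\epsilon2\,q_0(T)+O(\epsilon^2).
$$

Thus $g'(T)\ge q_0(T)/2$ for almost every $T$. Integrating with Eq. (11) gives the first line of Eq. (12). Using $q_0\ge-\sqrt{1-g^2}$ instead gives $(\arcsin g)'\ge-1/2$ where $|g|<1$. Since $g(2\pi/\omega)\ge0$, the second line follows.

Now consider

$$
|a-p|^2=\left(q_0-p\cos\frac T2\right)^2+\left(q_z-p\sin\frac T2\right)^2. \tag{13}
$$

Let $T\le2\pi/\omega$. Then $q_0$ lies in $[\cos(\omega T/2),1]$. The midpoint of this interval is $\cos^2(\omega T/4)\le p\cos(T/2)$, so the first square is largest at the lower endpoint. Since $q_z\le p\sin(T/2)$, the second square is largest at the lower bound (12). The constant pulse attains both lower bounds and is therefore optimal.

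At $T=\pi$, Eqs. (12) and (13) give $|a-p|^2\le1+p^2-2pq_z\le D_0^2$. Hence $T_{\rm th}\ge\pi$, and part (a) follows from the monotonicity of $D$.

### B. Reduction to a trace

From here to the end of Sec. IV we fix $T_{\rm th}<T<T_*$. Thus $\pi<T<2\pi$ and $D>D_0$. Take an optimal endpoint $a$, and define $\delta\in(-\pi/2,\pi/2)$ and $\ell$ by

$$
a-p=-De^{i\delta},\qquad\ell=2\pi+2\delta-T. \tag{14}
$$

For any control, with propagator $q'$ and endpoint $a'$, put

$$
m(q')=\operatorname{Sc}[Z(\ell)q']=q_0'\cos\frac\ell2-q_z'\sin\frac\ell2=-\Re(e^{-i\delta}a'). \tag{15}
$$

Then $D\ge|a'-p|\ge m(q')+p\cos\delta$, with equality throughout exactly when $a'=a$. So the maximizers of $m$ are precisely the controls that reach $a$. Below, "optimal" refers to these controls.

Let $m$ also denote the maximum value. From $-e^{-i\delta}a=m+ip\sin\delta$ we obtain

$$
m^2+p^2\sin^2\delta\le1. \tag{16}
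$$

Thus $m\le\cos\delta$, and $m<1$ because $a\ne-1$. On the other hand,

$$
m+p\cos\delta=D>\sqrt{1+p^2}\ge|\sin\delta|+p\cos\delta.
$$

We can therefore write $m=\cos\psi$, with $\psi>0$ and $|\delta|\le\psi<\pi/2-|\delta|$. Since $\ell>2\delta$, this gives

$$
-\ell<2\psi<\pi+\ell. \tag{17}
$$

We also need

$$
-\pi<\ell<\pi\quad\text{(I)},\qquad0<\ell<\pi\quad\text{(II)}. \tag{18}
$$

The bound $\ell>-\pi$ follows from Eq. (17). For the upper bound, first note that $|\delta|<\pi/\omega$, because

$$
(1+p)\cos\delta\ge D>D_0\ge p+\cos\frac\pi\omega\ge(1+p)\cos\frac\pi\omega.
$$

If $\ell\ge\pi$, append an Off pulse of duration $\ell-\pi$. The extended control lasts $\pi+2\delta$ and has $q_z=-m$. Equation (12) gives $m\le\cos(\delta-\pi/\omega)=-\Re(e^{-i\delta}a_0)$. This implies $D\le D_0$, a contradiction.

Finally, suppose that $\ell\le0$ in case II, and put $r=-\cos(T/2)\in(0,1)$. Then $\delta\le T/2-\pi$, so $D\le(1+p)r$. The control $(\sqrt3,T/2),(-\sqrt3,T/2)$ has $q_0=(1+r^2)/2>r$, by Eq. (A1) with $\omega=2$. Equation (13) then gives $D>(1+p)r$, again a contradiction.

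### C. Switching function and rearrangements

For an optimal control, define the vector $\vec\phi=\phi_x\mathbf i+\phi_y\mathbf j+\phi_z\mathbf k$ by

$$
M(t)=q(t)\,Z(\ell)\,q(T)\,q(t)^{-1}=\cos\psi-\vec\phi(t). \tag{19}
$$

Its length is $\sin\psi>0$. By Eq. (3) it rotates about $(\Omega,0,1)$:

$$
\dot\phi_x=-\phi_y,\qquad\dot\phi_y=\phi_x-\Omega\phi_z,\qquad\dot\phi_z=\Omega\phi_y. \tag{20}
$$

The derivative of $m$ along a perturbation $v(t)$ of the control is $\frac12\int v\operatorname{Sc}(\mathbf iM)\,dt=\frac12\int v\,\phi_x\,dt$. The control set is convex, so almost everywhere

$$
\Omega(t)\phi_x(t)=\max_u\,u\,\phi_x(t), \tag{21}
$$

where $u$ ranges over the allowed amplitudes.

Almost everywhere on the zero set of $\phi_x$, Eq. (20) gives first $\phi_y=0$ and then $\Omega\phi_z=0$. As $\vec\phi\ne0$, the control vanishes there. An optimal control thus takes only the values $0,\pm\Omega_0$. Moreover,

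$$
c=\phi_z+\max_u\,u\,\phi_x \tag{22}
$$

is Lipschitz and has zero derivative almost everywhere, so it is constant.

Three rearrangements restrict optimal controls further.

**(R1)** *There is no Off interval of length $\pi$.* Its propagator would be $\mathbf k$, and $B\mathbf kA=\mathbf k(\mathbf k^{-1}B\mathbf k)A$. We could move the interval to the end, reversing the sign of the control it passes, and then delete it. The same $a$ would be reached in time $T-\pi<\pi$ with $|\Omega|\le\Omega_0$. Section III A would give $D\le D_0$.

**(R2)** *There are at most two disjoint loops.* Three loops require $6\pi/\omega<2\pi$, that is, $\omega>3$. Move them together and replace them by a pulse of the same total duration and amplitude $\sqrt{\omega^2/9-1}$. Its propagator is also $-1$. The new control is optimal but takes a value strictly between $0$ and $\Omega_0$, which is impossible.

**(R3)** *In case II there is no loop.* Suppose there is one. Since $D>D_0$, the control does not vanish identically outside it, so $\phi_x(t_0)\ne0$ at some $t_0$ outside it. Move the loop to $t_0$ and give it the sign opposite to $\phi_x(t_0)$. The propagator $q(T)$ is unchanged, and the moved loop starts with the vector $\vec\phi(t_0)$. This violates Eq. (21).

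By Eq. (22), at every zero of $\phi_x$ we have $\vec\phi=(0,\pm y,c)$, with the same $y\ge0$. We treat $y>0$, together with the possibility that there are no zeros, in the next subsection. The singular case $y=0$ is treated in Sec. IV.

### D. Bang-bang controls

Here all zeros of $\phi_x$ are simple, so there are finitely many. Any bang adjacent to a zero lasts less than $2\pi/\omega$. Indeed, on that bang $\phi_x$ agrees with a function of period $2\pi/\omega$ that changes sign.

In case I, an Off pulse between two zeros rotates $(0,y,c)$ into $(0,-y,c)$ about the $z$ axis. It lasts $\pi$, contrary to (R1). If $\phi_x$ had any zero, there would thus be at most one bang, shorter than $2\pi/\omega$, and we would have $D\le D_0$. So the control is constantly $\Omega_0$. This is sequence I with $\tau_2=0$.

In case II, all bangs between consecutive zeros have the same duration, because Eq. (20) is invariant under reversing the signs of $\phi_x,\phi_y,\Omega$. We use the propagator (A1) of three bangs with signs $+,-,+$ and durations $2\alpha/\omega$, $2\beta/\omega$, $2\gamma/\omega$.

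Suppose there are at least three switchings, and let the interior bangs last $2\beta/\omega$, where $0<\beta<\pi$. We may assume that the first bang is positive. Consider a segment consisting of a short final part of that bang, with $0<\alpha<\beta$, the whole second bang, and an initial part of the third, with $0\le\gamma\le\beta$. Its propagator satisfies

$$
q_x\big|_{\gamma=0}=n_x\sin(\alpha-\beta)<0,\qquad
q_x\big|_{\gamma=\beta}=n_x\sin\alpha\,(1-4n_z^2\sin^2\beta)>0,
$$

since $n_z<1/2$. Choose $\gamma\in(0,\beta)$ with $q_x=0$.

By Eq. (A1), reversing both the order and the signs of the three pulses changes only the sign of $q_x$. For our segment it therefore changes nothing, and the modified control is optimal. But it applies $-\Omega_0$ at the start of the segment, where $\phi_x>0$. This contradicts Eq. (21).

There are thus at most two switchings, and Eq. (A1) describes the whole control. Either $\gamma=0$ or all three angles lie in $(0,\pi)$, so $\sin\alpha\sin\beta\sin\gamma\ge0$. It follows that

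$$
q_0\le n_z^2\cos\frac{\omega T}2+n_x^2,\qquad q_z\ge n_z\sin\frac{\omega T}2.
$$

Two opposite bangs of duration $T/2$ attain both bounds. Since $0<\ell<\pi$, they maximize Eq. (15). This is sequence II with $\tau_2=0$.

## IV. The bang-singular-bang protocol

Suppose now that $\phi_x$ has a zero and $y=0$. Then $\vec\phi=c\,\mathbf k$ at every zero, with $|c|=\sin\psi$. If $c<0$, Eq. (22) gives $\phi_z\le-|\vec\phi|$ at all times. The control then vanishes and stores no energy. Hence $c=\sin\psi$, and $M=Z(-2\psi)$ at every zero.

An Off pulse leaves $c\,\mathbf k$ fixed. A bang starting there has $\phi_x=\pm c\,n_xn_z(1-\cos\omega t)$, which next vanishes after exactly one loop. The control therefore consists of

* an initial bang of duration $\tau_1\in[0,2\pi/\omega)$,
* $N$ loops, interspersed with Off pulses of total duration $\tau_2$,
* a final bang of duration $\tau_3\in[0,2\pi/\omega)$.

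Moving the loops merges the Off pulses, so (R1) gives $\tau_2<\pi$.

The bang propagator (6) has the Euler form

$$
Z(\eta)X(\theta)Z(\eta),\qquad\sin\frac\theta2=\pm n_x\sin\frac{\omega\tau}2,\qquad\tan\eta=n_z\tan\frac{\omega\tau}2. \tag{23}
$$

Here $|\theta|<\pi$, and $\eta(\tau)$ is the continuous branch with $\eta(0)=0$. It is increasing and satisfies $\eta(2\pi/\omega-\tau)=\pi-\eta(\tau)$.

Use this form for the initial and final bangs, and set $\Lambda=\ell+\eta_1+\eta_3$. The equation $M(\tau_1)=Z(-2\psi)$ becomes

$$
X(\theta_1)Z(\Lambda)X(\theta_3)=(-1)^NZ(-2\psi-\tau_2-\eta_1-\eta_3). \tag{24}
$$

This identity determines the protocol. Its left side equals

$$
\cos\frac\Lambda2\,X(\theta_1+\theta_3)+\sin\frac\Lambda2\,X(\theta_1-\theta_3)\,\mathbf k,
$$

and its $\mathbf i$ and $\mathbf j$ components must vanish. By Eq. (18), $-\pi<\Lambda<3\pi$, with $\Lambda>0$ in case II. This leaves three possibilities:

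1. $\theta_1=\theta_3=0$ and $\Lambda=\ell$;
2. $\theta_1=\theta_3\ne0$ and $\Lambda=\pi$;
3. $\theta_1=-\theta_3\ne0$ and $\Lambda=2\pi$, which can occur only in case II.

In each, the left side of Eq. (24) is $Z(\Lambda)$. Therefore

$$
Z(S)=(-1)^N,\qquad S=(2\psi-\ell)+\tau_2+2\Lambda. \tag{25}
$$

In the first two possibilities $\ell\le\Lambda\le\pi$. Together with Eq. (17) and $\tau_2<\pi$, this gives $0<S<4\pi$. Hence $S=2\pi$ and $N$ is odd, so $N=1$ by (R2). The first possibility is then the plateau, which is excluded. The second is excluded in case II by (R3). Thus case I has two positive bangs and one loop, while case II has two opposite bangs and no loop.

Since $|\theta_1|=|\theta_3|$, either $\tau_1=\tau_3$ or $\tau_1+\tau_3=2\pi/\omega$. The latter gives $\eta_1+\eta_3=\pi$ and $\ell=\Lambda-\pi$. In case II this contradicts Eq. (18). In case I it gives $\ell=0$. Then $m=\operatorname{Sc}q(T)$ depends on $\tau_1,\tau_3$ only through their sum, and we may make them equal.

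We have reached the sequences (8), after moving the loop to the front in case I and, if necessary, reversing the overall sign in case II. Their timing condition is

$$
\ell+2\eta(\tau)=\pi\quad\text{(I)},\qquad\ell+2\eta(\tau)=2\pi\quad\text{(II)}. \tag{26}
$$

It applies whenever $\tau_2>0$, since the optimal controls of Sec. III D have no Off pulse.

Equation (14) can be written as $q_0-iq_z-pe^{-iT/2}=De^{i\ell/2}$. The left side of Eq. (9) is therefore $-\tan(\ell/2)$. By Eq. (26), this equals $-\cot\eta$ in case I and $\tan\eta$ in case II. Substituting Eq. (23), with $\tau_s=2\tau+2\pi/\omega$ and $\tau_s=2\tau$ respectively, gives Eq. (9). Part (b) is proved for $T<T_*$.

## V. Minimum duration of full charging

Let $T$ increase to $T_*$. By continuity of $D$ and compactness of the parameter range, a sequence (8) reaches $a=-1$ at $T_*$. It remains to find the shortest such sequence.

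Put $w=n_x^2\sin^2(\omega\tau/2)<1$ and $F(\tau)=2\eta(\tau)-\tau$. The Appendix gives

$$
\begin{aligned}
a&=-(1-w)\,e^{i(\pi/\omega-F)}+w\,e^{i(T-\tau-\pi/\omega)}&&\text{(I)},\\
a&=(1-w)\,e^{-iF}+w\,e^{i(T-\tau)}&&\text{(II)}.
\end{aligned} \tag{27}
$$

We look for solutions with $T<2\pi$. If $w=0$, the sequence consists of $N$ loops and an Off pulse. Then $a=(-e^{i\pi/\omega})^N\ne-1$, because $N\pi/\omega<\pi$. If $w>0$, then $a$ is a proper convex combination of two points of the unit circle, and $a=-1$ exactly when both equal $-1$. This means

$$
\begin{aligned}
T&=\pi+\pi/\omega+\tau,&F(\tau)&\equiv\pi/\omega\pmod{2\pi}&&\text{(I)},\\
T&=\pi+\tau,&F(\tau)&\equiv\pi\pmod{2\pi}&&\text{(II)}.
\end{aligned} \tag{28}
$$

Differentiating Eq. (23) gives $F'=w/(1-w)$, so $F$ is strictly increasing. Its values at $0$, $\pi/\omega$ and $2\pi/\omega$ are $0$, $\pi-\pi/\omega$ and $2\pi-2\pi/\omega$. As $\omega>2$, the least solution has $0<\tau<\pi/\omega$ in case I and $\pi/\omega<\tau<2\pi/\omega$ in case II.

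In both cases $\pi+\pi/\omega<T<\pi+2\pi/\omega$ and $\tau_2=2\pi-T>0$. These solutions are therefore admissible and give $T_*$. On this interval, Eq. (28) reads $\eta=(T-\pi)/2$ in case I and $\eta=T/2$ in case II. In each equation the two sides lie in the same open quadrant, so it is equivalent to equality of their tangents. That equality is Eq. (10).

The same relations give Eq. (26) with $\ell=2\pi-T_*$, so Eq. (9) also holds at $T_*$. At this duration $M=1$ and hence $\vec\phi=0$. This explains the vanishing of all three switching functions observed in Ref. [4].

We next compare the two cases. The function $F'$ increases strictly on $[0,\pi/\omega]$ and is symmetric about $\pi/\omega$. For the solution $\tau$ of case I, it follows that

$$
F(\pi/\omega+\tau)>F(\pi/\omega)+F(\tau)=\pi.
$$

By Eq. (28), $T_*$ is strictly smaller in case II.

Finally, let $T$ be the threshold of case I, and suppose that $D(T)=D_0$ in case II as well. Take a convergent subsequence of optimal sequences I whose durations decrease to $T$. Its limit is optimal in both cases and has $\vec\phi\ne0$. The argument for (R3) excludes a loop accompanied by a further bang, so the limit has $\tau=0$ and $\tau_2=T-2\pi/\omega\in(0,\pi)$.

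Equation (26) now gives $\ell=\pi$ in the limit, so $m=-q_z$. By Eq. (A2), sequence II with $\tau=\pi/\omega$ has the same $q_z=-\sin(\tau_2/2)$, while its $q_0$ is larger by $2n_x^2\cos(\tau_2/2)>0$. This is impossible, because all maximizers of $m$ have the same endpoint. The threshold is therefore strictly smaller in case II, which completes the proof. ∎

## VI. Examples

Two examples in case I show why the description in Ref. [4] needs qualification. Neither is used in the proof.

*The Off pulse can be absent above the threshold.* Take $\chi=1/8$ and $T=3\pi/2$, and let $\omega$ decrease to $2$, so that $T_*\to2\pi$. In this limit the constant pulse gives $a=\frac12e^{5\pi i/4}$ and $|a-p|^2>19$, while $D_0^2=17$. So the plateau is not optimal.

An optimal sequence with $\tau_2>0$ would have $\delta=\pi/4-\eta$, by Eq. (26). In the limit $\tau\le\pi/4$, so $\eta\le\arctan\frac12$ and $p\sin\delta\ge4/\sqrt{10}>1$. This violates Eq. (16). For $\omega$ slightly above $2$, the optimal sequence I therefore has $\tau_2=0$.

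*The plateau can end before the proposed threshold.* Equation (63) of Ref. [4] for the threshold is

$$
2\chi\cos\left(\frac T2-\frac\pi\omega\right)+\cos\frac T2=0. \tag{29}
$$

It is the limit $\tau\to0$ of Eq. (26), and so presumes that the final bang grows continuously from zero. For $\omega=6$ and $\chi=1/3$, its only root in $(0,2\pi)$ is $T\approx3.558$.

At this duration, sequence I with $\tau=\pi/9$ has $w=35/48$ and $F\approx0.2130$. Equation (27) gives $a\approx-0.9125+0.2384i$, and hence $\Delta E/\Omega_z\approx0.938$. This already exceeds the plateau value $(2+\sqrt3)/4\approx0.933$, so the true threshold is earlier. In general, $T_{\rm th}$ is found by maximizing $|a-p|$ over the single parameter in Eq. (27) and comparing with $D_0$.

## VII. Conclusion

For a resonant drive of fixed phase with $\Omega_0>\sqrt3J$ and $0<\chi\le1/2$, we proved that the protocols of Ref. [4] maximize the stored energy, provided the Off pulse is allowed to have zero length. We also proved that the full charging times found there are minimal. A cyclic shift of the control settles short durations, rearrangements remove the unwanted extremals, and the identity (24) fixes the remaining pulses. The argument relies on the reduction to one qubit, and does not cover drives of variable phase or longer spin chains.

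## Appendix: Propagators of the pulse-sequences

Consider three bangs with signs $+,-,+$ and durations $2\alpha/\omega$, $2\beta/\omega$, $2\gamma/\omega$. Put $\mathbf n=n_x\mathbf i+n_z\mathbf k$ and $\mathbf n'=n_z\mathbf i-n_x\mathbf k$. Then $\mathbf n\mathbf n'=-\mathbf n'\mathbf n=\mathbf j$ and $\mathbf i=n_x\mathbf n+n_z\mathbf n'$. The middle bang has propagator $e^{\beta\mathbf n}-2n_x\sin\beta\,\mathbf i$, so

$$
q=e^{(\alpha+\beta+\gamma)\mathbf n}-2n_x\sin\beta\left[n_x\,\mathbf n\,e^{(\alpha+\gamma)\mathbf n}+n_z\,e^{(\gamma-\alpha)\mathbf n}\,\mathbf n'\right].
$$

With $P=\sin\alpha\sin\beta\sin\gamma$, the components are

$$
\begin{aligned}
q_0&=n_z^2\cos(\alpha+\beta+\gamma)+n_x^2\cos(\alpha-\beta+\gamma),\\
q_x&=n_x\left[\sin(\alpha-\beta+\gamma)-4n_z^2P\right],\\
q_y&=2n_xn_z\sin\beta\,\sin(\alpha-\gamma),\\
q_z&=n_z\left[\sin(\alpha+\beta+\gamma)+4n_x^2P\right].
\end{aligned} \tag{A1}
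$$

Reversing the order of the pulses exchanges $\alpha$ and $\gamma$. Reversing their signs replaces $n_x$ by $-n_x$.

Next consider two bangs of duration $\tau$ separated by an Off pulse of duration $\tau_2$. By Eq. (23), each bang equals $\cos(\theta/2)Z(2\eta)+\sin(\theta/2)\,\mathbf i$. Since $\mathbf iZ(\tau_2)\mathbf i=-Z(-\tau_2)$,

$$
q_0+q_z\mathbf k=(1-w)\,Z(4\eta+\tau_2)\mp w\,Z(-\tau_2). \tag{A2}
$$

The upper sign applies to bangs of equal sign and the lower to bangs of opposite sign. Equation (27) follows from Eq. (4), after including the factor $-1$ for the loop in sequence I.
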